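# Incremental Policy Mirror Descent Attains an Optimal $\mathcal O(1/k)$ Rate in Multi-Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an agent that seeks one policy for $N$ reinforcement learning tasks with common dynamics and can evaluate one task per iteration. Bai and Doan (2024) introduced incremental policy mirror descent (IPMD) for this problem and gave a rate of $\mathcal O(\log k/\sqrt k)$. We show that the same update, under the same assumption on the task order, attains $\mathcal O(1/k)$ with different step sizes. If the agent chooses the order, it suffices to train on the tasks one after another and never revisit any. We also prove a lower bound that covers all task orders and step sizes, including adaptive ones. For a fixed discount factor and action set, the best worst-case error of IPMD after $K\ge N$ iterations is $\Theta(\min\{N/K,1/\sqrt K\})$. On each fixed problem, a small constant step size gives linear convergence. Finally, a variant with logarithmically many evaluations per update finds an $\epsilon$-optimal policy with $\widetilde{\mathcal O}(N+1/\epsilon)$ evaluations in one pass over the tasks.

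**Keywords:** Multi-Task Reinforcement Learning, Policy Mirror Descent, Incremental Methods, Lower Bounds

## 1 Introduction

Much of the cost of policy optimization in reinforcement learning (RL) lies in policy evaluation. In multi-task RL (MTRL), where one policy has to serve $N$ reward functions, a single gradient of the joint objective takes $N$ evaluations. It may also be unavailable, because the agent has access to only one task at a time.

Bai and Doan (2024) therefore proposed incremental policy mirror descent (IPMD), which updates the policy after each single-task evaluation. Let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor, and suppose that every task appears in any $\tau$ consecutive iterations. Their main theorem gives an error per task of order $\tau H^4\log k/\sqrt k$. They observed faster convergence in simulations, and left open whether the dependence on $k$ and $H$ can be improved.

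**Contribution:** We answer both questions. All our upper bounds hold simultaneously for every initial state.

- IPMD attains error $12N\tau H^2/k$ under the same assumption. If the agent takes the tasks one after another, the last iterate has error at most $2NH^2/K$ (Theorem 5).
- With a small constant step size, the iterates converge linearly at a rate that depends on the action gap. No variance reduction is needed (Theorem 7).
- No task order and no step sizes can beat $\Omega(H\min\{N/K,1/\sqrt K\})$. For the cyclic order with one step size per cycle, the best rate is $\Theta(H^2/\sqrt K)$ (Theorem 9).
- A corrected update, which uses the same evaluation oracle, replaces the complexity $N/\epsilon$ by $N+1/\epsilon$, up to logarithmic and horizon factors (Theorem 11).

### 1.1 Related Works

The closest work is Bai and Doan (2024), and we know of no later improvement of their rate. With independently sampled tasks, IPMD is an instance of stochastic policy mirror descent, whose rate without regularization is $\mathcal O(1/\sqrt k)$ (Lan, 2023). Regret bounds for changing rewards are of the corresponding order $\sqrt k$ (Even-Dar et al., 2009).

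Faster rates are known when every update uses all the tasks. Full-gradient policy mirror descent with a constant step size converges at the rate $\mathcal O(1/k)$ (Agarwal et al., 2021), and linearly in terms of the action gap (Khodadadian et al., 2021). With growing step sizes it converges linearly without a gap (Xiao, 2022), and $\mathcal O(H\log(H/\epsilon))$ iterations suffice (Johnson et al., 2023; Nanda and Chen, 2026). In federated MTRL, Yang et al. (2023) obtain $\mathcal O(k^{-2/3})$ for the unregularized problem by gradient tracking, and Zhu et al. (2024) obtain linear rates under gradient domination. Each iteration or round of these methods involves all $N$ tasks, so their guarantees do not apply to IPMD.

Our analysis relates the iterates to a regularized problem. Neu et al. (2017) connected entropy regularization to mirror descent on occupancy measures, and Li and Tsuchiya (2026) use this connection for changing rewards, through regularized $Q$-functions. Müller and Cayci (2024) showed that the continuous-time natural gradient flow of a single task follows the path of entropy-regularized optimal policies. Lemma 1 is a discrete-time, multi-task counterpart of that fact, with an exact expression for the discretization error. Our results come from determining how the task order controls this error.

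## 2 Multi-Task Reinforcement Learning

Task $i\in\{1,\dots,N\}$ is a Markov decision process $(\mathcal S,\mathcal A,\mathcal P,R^i,\gamma)$ with finite state and action sets, $|\mathcal A|\ge2$, rewards in $[0,1]$, and $\gamma\in(0,1)$. Write $\mathcal PV(s,a)=\sum_{s'}\mathcal P(s'\mid s,a)V(s')$. Functions of $s$ are also regarded as functions of $(s,a)$. For any $r:\mathcal S\times\mathcal A\to\mathbb R$ and any policy $\pi$, let
$$V^r_\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,s_0=s\Big].$$
This is linear and monotone in $r$, and the constant reward one has value $H$. For task $i$ we write $V^i_\pi=V^{R^i}_\pi$, $Q^i_\pi=R^i+\gamma\mathcal PV^i_\pi\in[0,H]$, and $A^i_\pi=Q^i_\pi-V^i_\pi$.

Let $R=\frac1N\sum_iR^i$ and $V_\pi=V^R_\pi$. Let $\pi^\star$ be optimal for $R$, with value $V^\star$. We measure a policy by
$$\operatorname{err}(\pi)=\max_s\,[V^\star(s)-V_\pi(s)].$$
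Bai and Doan use $f(\pi)=\sum_i\mathbb E_{s\sim\rho^\star}V^i_\pi(s)$, where $\rho^\star$ is stationary for $\pi^\star$. Since $f(\pi^\star)-f(\pi)\le N\operatorname{err}(\pi)$, all our upper bounds transfer to $f$.

Let $\Delta=V^\star-R-\gamma\mathcal PV^\star\in[0,H]$ be the action gap, and let $\Delta_{\min}$ be its smallest positive value. (If $\Delta\equiv0$, every policy is optimal.) Telescoping along a trajectory gives the reward shaping identity (Ng et al., 1999)
$$V_\pi^{W-\gamma\mathcal PW}=W\qquad\text{for all }\pi\text{ and all }W:\mathcal S\to\mathbb R.\tag{1}$$
It implies the performance difference formulas (Kakade and Langford, 2002)
$$V^i_\mu-V^i_\pi=V_\mu^{A^i_\pi},\qquad V^\star-V_\pi=V^\Delta_\pi.\tag{2}$$
In particular, $\operatorname{err}(\pi)\ge\sum_a\pi(a\mid s)\Delta(s,a)$ for every $s$.

## 3 Incremental Policy Mirror Descent

Algorithm 1 is the method of Bai and Doan (2024), with its entropic mirror step written in closed form. We take $\pi_0$ with full support and set $L=\max_{s,a}\log(1/\pi_0(a\mid s))$. For uniform $\pi_0$, $L=\log|\mathcal A|$.

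> **Algorithm 1** Incremental Policy Mirror Descent (IPMD)
>
> **Input:** $\pi_0$ and step sizes $\alpha_k\ge0$. For $k=0,1,\dots$:
> 1. Draw a task $i_k$.
> 2. Compute $Q_k=Q^{i_k}_{\pi_k}$.
> 3. Set $\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)\exp(\alpha_kQ_k(s,a))$ for all $s$.

A step size of zero leaves the policy unchanged and needs no evaluation. When the order is imposed on the agent, we use the same assumption as Bai and Doan.

**Assumption 1** *Every task is drawn at least once in any $\tau$ consecutive iterations.*

Two points about their Theorem 5 matter for the comparison. First, it is printed with a maximum over the iterates, while its averaging argument concerns the minimum. Second, under Assumption 1 the step sizes have to account for how often each task appears. Take one state, two actions, $R^1=(2/3,0)$, $R^2=(0,1)$, uniform $\pi_0$, and the order $1,1,2,1,1,2,\dots$. For any nonincreasing step sizes, the first action always has probability at least $1/2$, although it is suboptimal. Our step-size rules avoid this by giving the tasks equal total weight.

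To track the weights, define
$$w^i_k=\sum_{t<k:\,i_t=i}\alpha_t,\qquad\Lambda_k=\sum_{t<k}\alpha_t,\qquad D_k=\sum_{i=1}^N\Big|w^i_k-\frac{\Lambda_k}N\Big|.$$
With $V_t=V^{i_t}_{\pi_t}$, define also
$$c_t(s)=\log\sum_a\pi_t(a\mid s)e^{\alpha_t(Q_t(s,a)-V_t(s))},\qquad C_k=\sum_{t<k}c_t,\qquad W_k=\sum_{t<k}\alpha_tV_t,$$
and $B_k=\max_sC_k(s)-\min_sC_k(s)$.

We need four lemmas, all proved in the Appendix. The first bounds the error of the current iterate by the imbalance $D_k$ and the discretization error $B_k$. It does not compare policies at different times, so no delay term appears.

**Lemma 1** *For any task order and step sizes,*
$$\log\frac{\pi_k}{\pi_0}=\sum_{t<k}\alpha_tQ_t-W_k-C_k=\sum_iw^i_kR^i-C_k+\gamma\mathcal PW_k-W_k.\tag{3}$$
*If $\Lambda_k>0$ and $E\ge H(L+D_k+B_k)$, then*
$$\operatorname{err}(\pi_k)\le\min\Big\{\frac E{\Lambda_k},\ H^2\exp(E-\Delta_{\min}\Lambda_k)\Big\}.\tag{4}$$
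*Both statements remain true if $(Q_t,V_t)$ is replaced throughout by $(Q^{i_t}_{\mu_t},V^{i_t}_{\mu_t})$, for arbitrary policies $\mu_t$.*

The second lemma combines Hoeffding's lemma with the improvement bound of Agarwal et al. (2021).

**Lemma 2** *Algorithm 1 satisfies $0\le c_t\le\min\{\alpha_t^2H^2/8,\ \alpha_t(V^{i_t}_{\pi_{t+1}}-V^{i_t}_{\pi_t})\}$ at every state.*

The third is used in the lower bound. Its proof borrows the vertex argument of Beck and Fiala (1981).

**Lemma 3** *Let $N\ge2$, $\kappa=\min\{1/2,12/N\}$, $\Lambda=\Lambda_K>0$ and $D_K\le\Lambda/8$. Let $w:[0,\Lambda]\to\mathbb R^N$ be the piecewise linear path with $w(\Lambda_t)=(w^i_t)_i$. Then there are a vector $v\in[-1,1]^N$, whose entries are multiples of $1/N$, and a set $F\subset(0,\Lambda]$ of measure at least $\Lambda/96$, such that*
$$|\langle v,w(\lambda)\rangle|\le\kappa\lambda\quad\text{and}\quad|\langle v,w'(\lambda)\rangle|=1\qquad\text{for all }\lambda\in F.$$

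The last is a total variance bound in the style of Azar et al. (2013).

**Lemma 4** *For every task $i$ and policy $\pi$, $V_\pi^{|A^i_\pi|}\le H^{3/2}$.*

## 4 Main Results

### 4.1 An $\mathcal O(1/k)$ Rate

The second bound of Lemma 2 telescopes as long as the task and the step size stay the same. This suggests switching tasks rarely.

For an imposed order, we do so with the following *sweep rule*, which has a parameter $\alpha>0$. Sweep $j=0,1,\dots$ treats the tasks $i=1,\dots,N$ in turn. During the turn of task $i$, its next $2^j$ draws receive the step size $2^j\alpha$, and draws of other tasks receive zero. Let $\hat\pi_k$ be the iterate at the end of the last sweep completed within $k$ iterations, or $\pi_0$ if there is none.

**Theorem 5**

*(a) Let $K=Nm$. Run Algorithm 1 with a constant step size $\alpha>0$, for $m$ iterations on task 1, then $m$ iterations on task 2, and so on. Then*
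$$\operatorname{err}(\pi_K)\le\frac{HL}{\alpha K}+\min\Big\{\frac{NH^2}K,\frac{\alpha H^3}8\Big\}.\tag{5}$$
*This is at most $2NH^2/K$ for every $\alpha\ge L/(NH)$, and at most $H^2\sqrt{L/(2K)}$ for $\alpha=\sqrt{8L/K}/H$.*

*(b) Under Assumption 1, Algorithm 1 with the sweep rule and any $\alpha\ge L/(NH)$ satisfies*
$$\operatorname{err}(\hat\pi_k)\le\frac{12N\tau H^2}k\qquad\text{for all }k\ge1.\tag{6}$$
*If the agent chooses the draws, it obtains (6) with $\tau$ replaced by $1$.*

**Remark 6** The earlier bound $\tau H^4\log k/\sqrt k$ improves on the trivial bound $H$ only when $k\ge\tau^2\ge N^2$. In that range, (6) is smaller by a factor of order $H^2\sqrt k\log k/N$, and it identifies the good iterate. The first branch of (5) equals the constant-step bound of Agarwal et al. (2021) for $m$ full-gradient iterations, which cost the same $K$ evaluations. Part (a) also applies to the first $n$ tasks, for every $n\le N$. So each time the agent finishes a task, its policy is within $HL/(\alpha nm)+H^2/m$ of optimal for the average of all tasks seen so far, although it stores nothing but the policy.

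**Proof** Consider consecutive iterations in which all nonzero steps have the same size $\alpha'$ and use the same task $i$. Lemma 2 and $0\le V^i_\pi\le H$ give
$$\sum_tc_t\le\alpha'\sum_t\big(V^i_{\pi_{t+1}}-V^i_{\pi_t}\big)\le\alpha'H,\tag{7}$$
however many iterations there are.

For (a), we have $D_K=0$ and $\Lambda_K=\alpha K$. By (7) and Lemma 2, $B_K\le\min\{N\alpha H,K\alpha^2H^2/8\}$. Now (4) gives (5), and the two special cases follow by substitution.

For (b), suppose that exactly $J$ sweeps are complete after $k$ iterations. Sweep $j$ lasts at most $N\tau2^j$ iterations, so $k<N\tau2^{J+1}$. If $J=0$, then (6) follows from $\operatorname{err}\le H$. Otherwise, at the end of the last completed sweep,
$$D=0,\qquad\Lambda=\frac{N\alpha(4^J-1)}3,\qquad B\le N\alpha H(2^J-1),$$
where the last bound is from (7). Since $L\le N\alpha H$, (4) gives
$$\operatorname{err}(\hat\pi_k)\le\frac{6H^2(2^J-1)}{4^J-1}\le\frac{6H^2}{2^J}\le\frac{12N\tau H^2}k.$$
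An agent that chooses the draws completes sweep $j$ in $N2^j$ iterations, which gives the last claim. ∎

### 4.2 Linear Convergence

We next bound every iterate. Divide the iterations into *rounds*, each ending as soon as all tasks have been drawn in it. Call a draw *used* if it is the first draw of its task in its round. The used draws receive step sizes $\eta_0\ge\eta_1\ge\dots>0$ in order, and the other draws receive zero.

Let $n_k$ be the number of used draws in the first $k$ iterations. Assumption 1 gives $n_k\ge N\lfloor k/\tau\rfloor$. If the order is cyclic, or is reshuffled after every cycle, then $n_k=k$ and $\alpha_k=\eta_k$.

**Theorem 7** *With this rule, (4) holds for every $k\ge1$ with*
$$\Lambda_k=\sum_{j<n_k}\eta_j,\qquad E=H\Big(L+\frac{N\eta_0}2+\frac{H^2}8\sum_{j<n_k}\eta_j^2\Big).$$
*In particular, a constant step size $\eta\le4\Delta_{\min}/H^3$ gives*
$$\operatorname{err}(\pi_k)\le H^2\exp\Big(HL+\frac{HN\eta}2-\frac{\eta\Delta_{\min}}2\,n_k\Big).\tag{8}$$

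**Remark 8** Exact convergence therefore needs neither decaying step sizes nor variance reduction, and the admissible step size does not depend on $N$ or $\tau$. Bai and Doan simulated the cyclic order with $\eta_k=2/\sqrt{k+\tau+1}$. For this choice, which requires no knowledge of the gap, Theorem 7 gives $\operatorname{err}(\pi_k)\le\exp(-4\Delta_{\min}\sqrt k+\mathcal O(\log k))$. This is consistent with the fast convergence they observed.

**Proof** In a completed round $j\ge0$, the weights given to any two tasks differ by at most $\eta_{jN}-\eta_{(j+1)N}$. In the unfinished round $J$, they differ by at most $\eta_{JN}$. Summing shows that all $w^i_k$ lie in an interval of length $\eta_0$. Their mean absolute deviation is then at most $\eta_0/2$, so $D_k\le N\eta_0/2$. Lemma 2 gives $B_k\le\frac{H^2}8\sum_{j<n_k}\eta_j^2$, and Lemma 1 applies. For (8), note that $H^3\eta^2/8\le\eta\Delta_{\min}/2$. ∎

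### 4.3 Lower Bounds

**Theorem 9** *Let $N\ge2$, $K\ge1$, $\gamma\in[1/2,1)$, and let $\pi_0$ be uniform.*

*(a) There is one $N$-task problem with two actions on which Algorithm 1, for every task order and all nonnegative step sizes, satisfies*
$$\operatorname{err}(\pi_k)\ge2^{-31}H\min\Big\{\frac NK,\frac1{\sqrt K}\Big\}\qquad\text{for all }k\le K.$$

*(b) Let $N$ be even. There is one $N$-task problem with three actions on which Algorithm 1, for the cyclic order and all step sizes that are constant within each cycle, satisfies*
$$\operatorname{err}(\pi_k)\ge\min\Big\{\frac H{24},\frac{H^2}{288\sqrt K}\Big\}\qquad\text{for all even }k\le K.$$

**Remark 10** The problem in (a) is fixed before the schedule. The bound thus covers random and adaptive schedules, even those chosen with full knowledge of the problem. It shows that Theorem 5(a) is optimal in both $N$ and $K$, and that IPMD has no linear rate that is uniform over problems. A factor $H$ remains between the two bounds, and we do not close it. The number of states in this construction is exponential in $N$.

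Part (b) is tight in $H$ as well. At the end of a cycle $D_K=0$, so Lemmas 1 and 2 give $\operatorname{err}(\pi_K)\le H^2\sqrt{L/(2K)}$ for the constant step size $\sqrt{8L/K}/H$. Both parts concern $\operatorname{err}$, that is, the worst initial state.

**Proof of (a)** Put $G=\gamma H\ge H/2$ and
$$\epsilon=2^{-27}G\min\{N/K,1/\sqrt K\},\qquad d=2\epsilon/G\le1/8.$$

*Construction.* For $u\in[-1,1]^N$ with mean $\bar u$, we build a component with two zero-reward states $x_u,x'_u$ and three absorbing states.

- At $x_u$, the actions $\pm$ lead to absorbing states with reward $(1\pm u_i)/2$ in task $i$. Thus $Q^i_\pi(x_u,\pm)=G(1\pm u_i)/2$ and $V^\star(x_u)=G(1+|\bar u|)/2$.
- At $x'_u$, the action *enter* leads to $x_u$. The action *exit* leads to an absorbing state whose value is $V^\star(x_u)-\epsilon$ in every task. The gap of *exit* is $\gamma\epsilon$.

The problem is the disjoint union of the components for the following finitely many vectors:

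1. $u=(\sigma-\bar\sigma\mathbf 1-d\mathbf 1)/3$, for $\sigma\in\{-1,1\}^N$ with mean $\bar\sigma$.
2. $u=(v-\theta\mathbf 1)/2$, where the entries of $v\in[-1,1]^N$ are multiples of $1/N$, and $\theta$ is the midpoint of one of $M=\lceil2G/\epsilon\rceil$ equal subintervals of $[-\kappa,\kappa]$. Here $\kappa$ is as in Lemma 3.

We show that $\operatorname{err}(\pi_K)\ge\epsilon/8$ for every schedule. This also covers $k<K$, by padding with zero steps. Write $\Lambda=\Lambda_K$ and $D=D_K$.

*Step 1: unbalanced schedules.* Suppose that $D>d\Lambda$. Let $\sigma_i$ be the sign of $w^i_K-\Lambda/N$, with either sign at zero, and take the corresponding $u$ of type 1. Then $\langle u,w_K\rangle=(D-d\Lambda)/3>0$, so $\pi_K(+\mid x_u)\ge1/2$. Since $\bar u=-d/3$, this action has gap $Gd/3=2\epsilon/3$. Hence $\operatorname{err}(\pi_K)\ge\epsilon/3$. From now on, assume $D\le d\Lambda$.

*Step 2: reduction to $C_K$.* Fix $u$ and put $y_t=G\langle u,w_t\rangle/2$. Then $\pi_t(\pm\mid x_u)\propto e^{\pm y_t}$, so
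$$\alpha_tV_t(x_u)=G\alpha_t/2+(y_{t+1}-y_t)\tanh y_t.$$
Normalizing (3) at $x_u$ gives $W_K(x_u)=G\Lambda/2+\log\cosh y_K-C_K(x_u)$. Hence
$$C_K(x_u)=\log\cosh y_K-\sum_{t<K}(y_{t+1}-y_t)\tanh y_t.\tag{9}$$
Since $\log\cosh y_K\le|y_K|\le G(\Lambda|\bar u|+D)/2$ and $GD/2\le\epsilon\Lambda$,
$$\log\frac{\pi_K(\textit{enter}\mid x'_u)}{\pi_K(\textit{exit}\mid x'_u)}=\gamma\big[W_K(x_u)-\Lambda(V^\star(x_u)-\epsilon)\big]\le\gamma\big[2\epsilon\Lambda-C_K(x_u)\big].\tag{10}$$
It therefore suffices to find a component with $C_K(x_u)\ge2\epsilon\Lambda-1$. There, *exit* has probability at least $1/(1+e)\ge1/4$, so $\operatorname{err}(\pi_K)\ge\gamma\epsilon/4\ge\epsilon/8$. If $2\epsilon\Lambda\le1$, any component works, because $C_K\ge0$. So assume $\Lambda>1/(2\epsilon)$.

*Step 3: averaging over $\theta$.* Take $v$ and $F$ from Lemma 3. For $\theta\in[-\kappa,\kappa]$, let $C(\theta)$ be the right side of (9) for $u=(v-\theta\mathbf 1)/2$. Put
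$$y(\lambda)=\tfrac G4\big(\langle v,w(\lambda)\rangle-\theta\lambda\big),$$
so that $y(\Lambda_t)=y_t$. Let $\zeta(\lambda)=\Lambda_{t+1}-\lambda$ for $\lambda\in[\Lambda_t,\Lambda_{t+1})$. Taylor's formula for $\log\cosh$, applied on each step, gives
$$C(\theta)=\int_0^\Lambda\zeta(\lambda)\,y'(\lambda)^2\operatorname{sech}^2y(\lambda)\,d\lambda.$$

Let $\theta$ be uniform on $[-\kappa,\kappa]$, and fix $\lambda\in F$. Then $|y'(\lambda)|\ge G/8$, since $\kappa\le1/2$. Also, $|y(\lambda)|\le1$ whenever $\theta$ is within $4/(G\Lambda)$ of $\langle v,w(\lambda)\rangle/\lambda$, which is a point of $[-\kappa,\kappa]$. This event has probability at least
$$\min\{1,2/(\kappa G\Lambda)\}\ge\min\{1,N/(6G\Lambda)\},$$
and on it $\operatorname{sech}^2y(\lambda)\ge1/3$.

For each $z\ge0$, the set $\{\zeta\le z\}$ has measure at most $Kz$. Hence $\int_F\zeta\ge\int_0^\infty(|F|-Kz)_+\,dz=|F|^2/(2K)$. As $64\cdot3\cdot2\cdot96^2\le2^{22}$, we obtain
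$$\mathbb E\,C(\theta)\ge2^{-22}\Lambda\min\Big\{\frac{G^2\Lambda}K,\frac{GN}{6K}\Big\}\ge3\epsilon\Lambda.$$
The last step uses $G^2\Lambda/K\ge G^2/(2\epsilon K)\ge2^{53}\epsilon$ and $GN/K\ge2^{27}\epsilon$.

*Step 4: passing to the grid.* As a function of $\theta$, the increment $y_{t+1}-y_t$ is bounded in absolute value by $3G\alpha_t/8$ and has total variation at most $G\alpha_t/4$. The factor $\tanh y_t$ is monotone with values in $[-1,1]$. Their product thus has total variation at most $G\alpha_t$. The term $\log\cosh y_K$ has total variation at most $G\Lambda/4$. By (9), $C(\theta)$ has total variation at most $2G\Lambda$.

Its average over the $M$ midpoints is therefore within $2G\Lambda/M\le\epsilon\Lambda$ of $\mathbb E\,C(\theta)$. So some component of type 2 has $C_K(x_u)\ge2\epsilon\Lambda$, as required. ∎

**Proof of (b)** We use rewards in $[-1/2,1/2]$, since adding $1/2$ to all rewards changes neither the iterates nor the error. Let
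$$b=\frac H4,\qquad\delta=\min\Big\{\frac14,\frac H{48\sqrt K}\Big\},\qquad v_h=-\delta H(1-\gamma^h).$$
Then $v_0=0$ and $\gamma v_h-v_{h+1}=\delta$. Choose $M$ with $\gamma^M\le1/2$.

There are states $s_0,\dots,s_M$ and an absorbing zero-reward state $s_{-1}$. At $s_h$, action $0$ has zero reward and leads to $s_{h-1}$. The actions $\pm$ have reward $(v_h\pm(-1)^ib)/H$ in task $i$, and each leads to an absorbing state with that same reward. Thus $Q^i_\pi(s_h,\pm)=v_h\pm(-1)^ib$, $V^\star(s_h)=0$, and $\Delta(s_h,\pm)=|v_h|$.

At even $k$, the odd and the even tasks have equal total weight. The probabilities of $(+,-,0)$ at $s_h$ are then proportional to $(1,1,e^{z_k(h)})$, where
$$z_k(h)=\gamma W_k(s_{h-1})-v_h\Lambda_k.$$
We prove by induction on $h$ that $z_k(h)\le\log4$ for all even $k\le K$. For $h=0$ we have $z_k(0)=0$.

Assume the claim for $h$, and let $t\le K$ be even. The actions $\pm$ at $s_h$ have a common probability $p\ge1/6$. The three values of $\alpha_t(Q_t-V_t)$ at $s_h$ have the form $m+\alpha_tb$, $m-\alpha_tb$ and $m'$, with $2pm+(1-2p)m'=0$. Jensen's inequality gives
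$$c_t(s_h)=\log\big(2p\,e^m\cosh(\alpha_tb)+(1-2p)e^{m'}\big)\ge\tfrac13\log\cosh(\alpha_tb).$$
At odd $t$ we use $c_t\ge0$. For even $k\le K$, normalizing (3) gives
$$W_k(s_h)=v_h\Lambda_k+\log\frac{2+e^{z_k(h)}}3-C_k(s_h)\le v_h\Lambda_k+\log2-C_k(s_h).$$
Put $\beta=12\delta/b\le1/\sqrt K$. Using $\gamma\ge1/2$, and $\alpha_{t+1}=\alpha_t$ for even $t$, we get
$$z_k(h+1)\le\log2+\delta\Lambda_k-\tfrac12C_k(s_h)\le\log2+\frac16\sum_{t<k,\ t\text{ even}}\big[\beta\alpha_tb-\log\cosh(\alpha_tb)\big].$$
For $\beta\in[0,1]$, the inequality $\log(1+x)\le x$ gives
$$\sup_x\,[\beta x-\log\cosh x]=\tfrac{1+\beta}2\log(1+\beta)+\tfrac{1-\beta}2\log(1-\beta)\le\beta^2.$$
Hence $z_k(h+1)\le\log2+1/12\le\log4$, which completes the induction.

At $s_M$, the actions $\pm$ therefore have total probability at least $1/3$, and their gap is at least $\delta H/2$. So $\operatorname{err}(\pi_k)\ge\delta H/6$. ∎

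### 4.4 A Corrected Update

The lower bounds exploit the accumulation of the terms $c_t$. These terms can be made exponentially small by evaluating the current task at a different policy. For $q:\mathcal S\times\mathcal A\to\mathbb R$ and $\xi\in[0,1]$, define the policies
$$p_\xi[q](a\mid s)\propto\pi_k(a\mid s)e^{\xi\alpha q(s,a)},\qquad\mu[q]=\int_0^1p_\xi[q]\,d\xi.$$
This is the mean-value discrete gradient (McLachlan et al., 1999) of the log-partition function. It is a one-dimensional integral, which we treat as exact, and it requires no policy evaluation. We solve the resulting implicit step by fixed-point iteration, as in the prox-method of Nemirovski (2004).

> **Algorithm 2** Corrected IPMD
>
> **Input:** $\pi_0$, a step size $\alpha$, and an integer $J\ge1$. For $k=0,1,\dots$:
> 1. Draw a task $i_k$ and set $q^0=0$.
> 2. Compute $q^j=Q^{i_k}_{\mu[q^{j-1}]}$ for $j=1,\dots,J$.
> 3. Set $\pi_{k+1}=p_1[q^J]$.

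For $J=1$, this is Algorithm 1.

**Theorem 11** *Let $\alpha=H^{-3/2}/4$. If all tasks are drawn equally often in the first $n$ iterations, in any order, then Algorithm 2 satisfies*
$$\operatorname{err}(\pi_n)\le\frac{4H^{5/2}L}n+2^{-J}H^{3/2}.$$
*Hence, for $\epsilon\in(0,H)$, error $\epsilon$ is reached with at most $(N+8H^{5/2}L/\epsilon)\lceil\log_2(2H^{3/2}/\epsilon)\rceil$ single-task evaluations.*

**Remark 12** By Theorem 9(a), Algorithm 1 needs $\Omega(\min\{N/\epsilon,1/\epsilon^2\})$ evaluations. An agent that can return to every task many times may instead use a full-gradient method, with $\mathcal O(NH\log(H/\epsilon))$ evaluations. That remains cheaper at very high accuracy. For $N\ge H^{5/2}L/\epsilon$, however, the bound of Theorem 11 is smaller by a factor of order $H$. Moreover, Algorithm 2 can take the tasks one after another, in a single pass.

**Proof** Fix an iteration $k$ and write $i=i_k$. We first show that $q\mapsto Q^i_{\mu[q]}$ is a contraction. Let a dot denote the derivative in $q$ along a direction $h$. At each state,
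$$\dot p_\xi(a)=\xi\alpha\,p_\xi(a)\big(h(a)-\langle p_\xi,h\rangle\big),\qquad\text{so}\qquad|\dot\mu(a\mid s)|\le2\alpha\|h\|_\infty\,\mu(a\mid s).\tag{11}$$
By (2), $\dot V^i_\mu$ is the value under $\mu$ of the reward $s\mapsto\langle\dot\mu(\cdot\mid s),A^i_\mu(s,\cdot)\rangle$. Lemma 4 and (11) then give
$$\|\dot V^i_\mu\|_\infty\le2\alpha H^{3/2}\|h\|_\infty=\tfrac12\|h\|_\infty.$$
Since $\dot Q^i_\mu=\gamma\mathcal P\dot V^i_\mu$, the map is $\frac12$-Lipschitz in the maximum norm. As $\|q^1-q^0\|_\infty\le H$, we get $\|q^J-q^{J-1}\|_\infty\le2^{1-J}H$.

Next, differentiating $\log\sum_a\pi_k(a)e^{\xi\alpha q(a)}$ in $\xi$ and integrating over $[0,1]$ gives
$$\log\sum_a\pi_k(a)e^{\alpha q(a)}=\alpha\langle\mu[q],q\rangle$$
at each state. We apply Lemma 1 with $\mu_k=\mu[q^{J-1}]$, so that $Q_k=q^J$ and $V_k=\langle\mu_k,q^J\rangle$. Then
$$c_k=\alpha\big\langle\mu[q^J]-\mu[q^{J-1}],\ q^J-\tfrac H2\mathbf 1\big\rangle.$$
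By (11), the two policies are within $2\alpha\cdot2^{1-J}H$ in $\ell_1$ at each state. Hence $|c_k|\le\alpha^2H^22^{1-J}=\alpha\sqrt H\,2^{-J-1}$.

It follows that $B_n\le\Lambda_n\sqrt H\,2^{-J}$. Since $D_n=0$, (4) gives the error bound. For the count of evaluations, take $n=N\lceil8H^{5/2}L/(N\epsilon)\rceil$ and $J=\lceil\log_2(2H^{3/2}/\epsilon)\rceil$. ∎

## 5 A Worked Example

In place of a simulation, we give an example where the effect of the order can be computed exactly. Take one component from the proof of Theorem 9(a), with $N=2$, $u=(1,-1)$, and any $\epsilon\in(0,G/2)$. Run IPMD for $K=2m$ iterations with a constant step size $\alpha$, and put $\chi=\alpha G/2$.

If the tasks alternate, $y_t$ moves between $0$ and $\chi$, and (9) gives $C_K(x_u)=m\chi\tanh\chi$. If they are taken one after the other, $y_t$ rises to $m\chi$ and returns to $0$. The sum in (9) then telescopes, and $C_K(x_u)=\chi\tanh(m\chi)$. By the equality in (10), the log-odds of the optimal action at $x'_u$ are
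$$\gamma\alpha K\Big(\epsilon-\frac G4\tanh\chi\Big)\quad\text{(alternating)},\qquad\gamma\alpha\Big(\epsilon K-\frac G2\tanh(m\chi)\Big)\quad\text{(sequential)}.$$
For $\gamma=0.9$, $\alpha=1$, $\epsilon=0.1$ and $K=100$, these are about $-193$ and $4.95$. Both runs use each task fifty times with the same step size. The first almost never chooses the optimal action, while the second chooses it with probability above $0.99$.

## 6 Appendix

### 6.1 Proof of Lemma 1

The update reads $\log(\pi_{t+1}/\pi_t)=\alpha_t(Q_t-V_t)-c_t$. The relation $Q_t=R^{i_t}+\gamma\mathcal PV_t$ holds whichever policy is evaluated. Summing over $t<k$ gives (3).

Let $r=\sum_iw^i_kR^i$. Since $r-\Lambda_kR=\sum_i(w^i_k-\Lambda_k/N)(R^i-\frac12)$, we have $|r-\Lambda_kR|\le D_k/2$. By (3) and (1), the reward
$$g=r-C_k-\log(\pi_k/\pi_0)$$
has value $W_k$ under every policy. Under $\pi_k$, the term $\log(\pi_k/\pi_0)$ averages at each state to a Kullback–Leibler divergence, which is nonnegative. Under $\pi^\star$, we use $\log(\pi_k/\pi_0)\le L$. This gives
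$$\Lambda_kV^\star-H\Big(\frac{D_k}2+\max C_k+L\Big)\le W_k\le\Lambda_kV_{\pi_k}+H\Big(\frac{D_k}2-\min C_k\Big).\tag{12}$$
Comparing the two ends proves $\operatorname{err}(\pi_k)\le E/\Lambda_k$.

Now return to (3). Bound $\gamma\mathcal PW_k$ by the right side of (12) together with $V_{\pi_k}\le V^\star$, and bound $-W_k$ by the left side. Since $1+\gamma H=H$,
$$\log\frac{\pi_k(a\mid s)}{\pi_0(a\mid s)}\le-\Lambda_k\Delta(s,a)+H(L+D_k+B_k).$$
At each state, the actions with positive gap thus have total probability at most $\exp(E-\Delta_{\min}\Lambda_k)$. The second bound in (4) follows from (2) and $\Delta\le H$. ∎

### 6.2 Proof of Lemma 2

Under $\pi_t(\cdot\mid s)$, the variable $Q_t(s,\cdot)-V_t(s)$ has mean zero and lies in an interval of length $H$. Jensen's inequality and Hoeffding's lemma give $0\le c_t\le\alpha_t^2H^2/8$. Next, $\alpha_tA^{i_t}_{\pi_t}=c_t+\log(\pi_{t+1}/\pi_t)$, and the last term has nonnegative mean under $\pi_{t+1}$. By (2) and $c_t\ge0$,
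$$\alpha_t\big(V^{i_t}_{\pi_{t+1}}-V^{i_t}_{\pi_t}\big)\ge V^{c_t}_{\pi_{t+1}}\ge c_t.\qquad∎$$

### 6.3 Proof of Lemma 3

Except at finitely many points, $w'(\lambda)$ is a standard basis vector $e_i$. We then call task $i$ *active*. Let $I=[3\Lambda/4,\Lambda]$. In both cases below, $F$ is the part of $I$ on which the active task has $|v_i|=1$.

Suppose that $N\le24$, so $\kappa=1/2$. Some task $i$ is active on a subset of $I$ of measure at least $\Lambda/96$. Take $v=e_i-e_j$ for any $j\ne i$. For $\lambda\in I$,
$$|\langle v,w(\lambda)\rangle|\le D_K+\Lambda/4\le3\Lambda/8\le\lambda/2.$$

Suppose that $N>24$, so $\kappa=12/N$. Let $\ell=\lfloor N/8\rfloor\ge N/16$, and take a vertex $\tilde v$ of the nonempty polytope
$$\{v\in[-1,1]^N:\ \langle v,w(j\Lambda/\ell)\rangle=0\text{ for }j=1,\dots,\ell\}.$$
At most $\ell$ entries of $\tilde v$ lie in $(-1,1)$. The function $\langle\tilde v,w(\cdot)\rangle$ is 1-Lipschitz and vanishes at all multiples of $\Lambda/\ell$, so its absolute value is at most $\Lambda/(2\ell)\le8\Lambda/N$.

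Round the entries toward zero to multiples of $1/N$, and call the result $v$. Then $|\langle v,w(\lambda)\rangle|\le9\Lambda/N\le\kappa\lambda$ on $I$. The tasks with $|v_i|<1$ have total weight at most $\ell\Lambda/N+D_K/2\le3\Lambda/16$. Hence $|F|\ge\Lambda/16$. ∎

### 6.4 Proof of Lemma 4

Write $V,Q,A$ for $V^i_\pi,Q^i_\pi,A^i_\pi$. Since $Q=(1-\gamma)(HR^i)+\gamma\mathcal PV$, convexity gives $Q^2\le H+\gamma\mathcal P(V^2)$. At each state, $A^2$ and $Q^2-V^2$ have the same mean under $\pi$. By (1) with $W=V^2$, we get $V_\pi^{A^2}\le H^2-V^2\le H^2$. The Cauchy–Schwarz inequality then gives $V_\pi^{|A|}\le(H\,V_\pi^{A^2})^{1/2}\le H^{3/2}$. ∎
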